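\documentclass[final]{siamltex}

\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bz}{\bar z}
\newcommand{\e}{\mathrm{e}}
\let\eps=\varepsilon
\newcommand{\R}{\mathbb{R}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\ud}{\mathrm{d}}

\begin{document}

\title{MAP Estimators for Gaussian Priors: Independence of the Norm and Sharp Growth Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study measures on a separable Banach space $X$ whose density
  with respect to a Gaussian prior is proportional to $\exp(-\Phi)$.
  Maximum a posteriori (MAP) estimators, defined through small balls
  in $X$, are known to exist and to be the minimisers of the
  Onsager-Machlup functional if $\Phi$ is continuous on $X$ and its
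  negative part grows subquadratically. We prove this under much
  weaker hypotheses, which do not involve the norm of~$X$. Continuity
  is needed only at points of the Cameron-Martin space, and only in
  the norm of some Banach space of full measure. As a lower bound for
  $\Phi$, any continuous semiconcave potential with finite
  normalisation constant will do. In particular, the MAP estimators
  are independent of the norm defining the balls, and for semiconcave
  potentials they exist whenever the posterior does. The proof rests
  on a version of Anderson's inequality with a log-convex weight. We
  also characterise the continuous potentials for which existence is
  stable under bounded perturbations, and we answer a question of
  Lambley: coercivity of the Onsager-Machlup functional does not imply
  existence. For every prior we find the exact growth of the Lipschitz
  constants of $\Phi$ up to which it does; for Wiener measure the
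  threshold is cubic.
\end{abstract}


\section{Introduction}

Posterior distributions in Bayesian inverse problems for functions
frequently have the form
\begin{equation}\label{e:radon}
  \mu(\ud u)=\frac1Z\,\e^{-\Phi(u)}\,\mu_0(\ud u),
  \qquad Z=\int \e^{-\Phi}\,\ud\mu_0,
\end{equation}
where the prior $\mu_0$ is a centred Gaussian measure on a separable
Banach space~$X$ and the potential $\Phi$ is a negative
log-likelihood~\cite{St10}. In the absence of a Lebesgue density,
Dashti, Law, Stuart and Voss~\cite{DLSV13} defined a {\em maximum a
posteriori} (MAP) estimator to be a point around which small balls of
$X$ have asymptotically the largest possible mass. Their main result
\cite[Theorem~3.5 and Corollary~3.10]{DLSV13} states that, if $\Phi$
is bounded below and Lipschitz on bounded subsets of~$X$, then MAP
estimators exist and are exactly the minimisers of the Onsager-Machlup
functional
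\begin{equation}\label{eq:I}
  I(u)=\Phi(u)+\frac12\|u\|_E^2
\end{equation}
on the Cameron-Martin space $E$ of~$\mu_0$. The most general version
known to us is due to Lambley \cite[Theorem~1.1]{Lam23}. It requires
$\Phi$ to be continuous on~$X$ and to satisfy
\begin{equation}\label{eq:subquad}
  \Phi(u)\ge M(\eta)-\eta\|u\|_X^2
  \qquad\mbox{for all $\eta>0$ and $u\in X$.}
\end{equation}

Both hypotheses refer to the norm of $X$, although $I$ does not. One
therefore expects the minimisers of $I$ to be MAP estimators in any
reasonable norm. The existing theory does not give this. For
instance, the likelihood in an elliptic inverse problem is continuous
in the supremum norm of the log-permeability, but it can be
discontinuous everywhere in~$L^2$. The lower
bound~\eqref{eq:subquad} is restrictive too: it fails for some
quadratic potentials for which $\mu$ is Gaussian. Lambley
\cite[Section~4.1]{Lam23} raised the question of whether it can be
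replaced by coercivity of~$I$.

Our main result, Theorem~\ref{t:MAP}, holds under hypotheses in which
$X$ does not appear. We work with an auxiliary Banach space
$Y\subset X$ of full measure, whose norm may be as strong as we like.
We ask that $\Phi$ be continuous in this norm at the points of~$E$,
and that $\e^{-\Phi}$ have an integrable majorant which is log-convex
up to a Gaussian factor. Then MAP estimators exist and are the
minimisers of~$I$. The conclusion is also stronger than before. The
balls may be replaced by arbitrary small symmetric convex sets, and
the barycentres of nearly optimal sets converge, along subsequences,
in the Cameron-Martin norm.

The difficulty is that $\Phi$ may now be unbounded and oscillating on
every ball of~$X$, so that it cannot be replaced by its value at the
centre. Its average has to be controlled uniformly over all centres,
including those outside $E$ and outside~$Y$. We obtain this control
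from the inequality
\begin{equation}\label{eq:key}
  \int_{z+K}\e^{g}\,\ud\mu_0\le\mu_0(K)\int\e^{g}\,\ud\mu_0,
\end{equation}
which holds for convex functions~$g$, symmetric convex sets~$K$ and
all $z\in X$. For $g=0$ this is Anderson's inequality. Three other
choices of $g$ give, in turn, compactness, the Cameron-Martin term
in~\eqref{eq:I}, and uniform integrability of the likelihood.

We then examine how far the hypotheses can be relaxed.
Theorem~\ref{t:iff} shows, for potentials continuous on $X$, that the
uniform integrability just mentioned is necessary and sufficient for
MAP estimators to exist under all bounded continuous perturbations
of~$\Phi$. Theorem~\ref{t:coercive} settles Lambley's question. Let
$d(r)$ be the median distance from a sample of the prior to the
Cameron-Martin ball of radius~$r$. Among potentials whose Lipschitz
constant on the ball of radius $r$ grows like $L(r)$, coercivity of
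$I$ guarantees a MAP estimator if and only if
\begin{equation*}
  L(Cr)\,d(r)=o(r^2)\quad\mbox{as $r\to\infty$, for every $C>0$.}
\end{equation*}
Thus every infinite dimensional Gaussian prior admits a
counterexample. Finally, Theorem~\ref{t:chaos} exhibits a family of
bounded potentials, smooth in the sense of Malliavin calculus, in
which a MAP estimator exists precisely when our continuity hypothesis
holds.

The material is arranged as follows:
\begin{itemize}
\item section~\ref{s:setup} contains the hypotheses and the facts
  about Gaussian measures that we use;
\item section~\ref{s:MAP} contains the main theorem and its proof;
\item section~\ref{s:sharp} concerns the sharpness of the growth and
  continuity conditions;
\item section~\ref{s:app} applies the theory to an elliptic inverse
  problem and to a potential with superquadratic negative part.
\end{itemize}

We now describe the relation to earlier work. The proof in
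\cite{DLSV13} has gaps. These were closed for Hilbert spaces, and for
diagonal priors on $\ell^p$, by Kretschmann~\cite{Kre23} and by
Klebanov and Wacker~\cite{KW23}, and for separable Banach spaces by
Lambley~\cite{Lam23}; see \cite{KLS23,LST26} for later accounts. Like
\cite{KW23}, we use balls of nearly maximal mass, and we make no claim
that the maximal mass is attained. The central estimate in
\cite{Lam23} is a quantitative Anderson inequality, which corresponds
to linear $g$ in~\eqref{eq:key}. Weak and generalised modes were
introduced in \cite{HB15} and~\cite{CHKP19}. For general measures,
even equivalent norms can lead to different Onsager-Machlup
functionals \cite[Example~B.4]{AKLS22a}. Non-Gaussian priors, which we
do not consider, are studied in \cite{ABDH18,AKLS22b}.

For balls with a {\em fixed} centre in~$E$, the dependence of small
ball limits on the norm is a classical subject in stochastic
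analysis; see \cite{SZ92,Cap95,Har04} and \cite[Section~4.7]{Bog98}.
Part~i) of Theorem~\ref{t:MAP} belongs to this tradition. Such results
give no bound on the supremum over all centres, which is what the
existence of MAP estimators requires. The essential ingredient
of~\eqref{eq:key} is Harg\'e's convex/log-concave correlation
inequality~\cite{Har04}, which contains the case $z=0$ and which
Harg\'e himself applied to approximate limits on Wiener space. Our
observation is that log-convexity is preserved by Cameron-Martin
shifts, so that for log-convex weights the bound is uniform in~$z$.
The use of Borell's inequality~\cite{Bor75} in section~\ref{s:sharp}
is modelled on the sieves of van der Vaart and van
Zanten~\cite{VZ08}. The example in subsection~\ref{ss:chaos} exploits
the sensitivity of second order Wiener functionals to the choice of
norm, a phenomenon known from Sugita's work on the L\'evy
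area~\cite{Sug92}.


\section{Set-up}
\label{s:setup}

Let $\mu_0$ be a centred Gaussian measure on a real separable Banach
space~$X$. It may be degenerate, but we exclude the point mass at~$0$.
Let $Y$ be a separable Banach space which is continuously embedded
in~$X$ and satisfies $\mu_0(Y)=1$; the choice $Y=X$ is allowed. Borel
subsets of $Y$ are Borel in~$X$, and $\mu_0$ is a centred Gaussian
measure on $Y$ with the same Cameron-Martin space~$E$
\cite[Chapter~3]{Bog98}. We regard measures on $Y$ as measures on $X$
without further comment. We write $B^\delta(z)$ for the open ball in
$X$ with centre $z$ and radius~$\delta$, and $U$ and $B_Y$ for the
closed unit balls of $E$ and~$Y$. We put
$\sigma=\sup_{h\in U}\|h\|_Y$, and $\|z\|_E=I(z)=+\infty$ for
$z\in X\setminus E$.

\begin{assumption}\label{a:main}
  The potential $\Phi\colon Y\to\R$ is Borel measurable and has the
  following properties.
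  \begin{itemize}
  \item[(i)] As a function on $Y$, it is continuous at every point
    of~$E$.
  \item[(ii)] There are a continuous quadratic form $Q\ge0$ on $Y$,
    and finitely or countably many continuous convex functions
    $g_j\colon Y\to\R$, such that
    \begin{equation*}
      \e^{-\Phi}\le\sum_j\e^{g_j-Q}\quad\mbox{$\mu_0$-a.e.}
      \qquad\mbox{and}\qquad
      \sum_j\int\e^{g_j-Q}\,\ud\mu_0<\infty.
    \end{equation*}
  \end{itemize}
\end{assumption}

Condition (ii) gives $0<Z<\infty$, so \eqref{e:radon} defines a
probability measure. Call a function {\em semiconcave} if it has the
form $Q-g$, with $Q$ as above and $g$ continuous and convex. In the
basic case of a single~$g_j$, condition (ii) says that $\Phi$ lies
above a semiconcave potential with finite normalisation constant.
Countable families will be useful in section~\ref{s:sharp}.

We use the following standard facts, all of which can be found
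in~\cite{Bog98}. Here $\sN$ is the standard normal distribution
function.
\begin{itemize}
\item[(G1)] For every $z\in X$ we have
  $\frac12\|z\|_E^2=\sup_{\ell\in X^*}\bigl(\ell(z)-\frac12\int\ell^2\,\ud\mu_0\bigr)$.
\item[(G2)] The set $U$ is compact in $Y$, and the support of $\mu_0$
  in $Y$ is the closure of~$E$. If $\dim E=\infty$ then $\mu_0(E)=0$.
\item[(G3)] By the Cameron-Martin formula,
  $\mu_0(h+A)\ge\e^{-\|h\|_E^2/2}\mu_0(A)$ for $h\in E$ and symmetric
  Borel sets~$A$.
\item[(G4)] (Zero-one law and Fernique's theorem.) If a lower
  semicontinuous seminorm $q\colon Y\to[0,\infty]$ is finite on a set
  of positive measure, then $\exp(\alpha q^2)$ is integrable for some
  $\alpha>0$. For $q=\|\cdot\|_Y$ this holds for all
  $\alpha<1/(2\sigma^2)$.
\item[(G5)] (Borell's inequality.) If $A\subset Y$ is closed and
  $\mu_0(A)\ge\sN(s)$, then $\mu_0(A+tU)\ge\sN(s+t)$ for all $t\ge0$.
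\end{itemize}
We also need the following case of Harg\'e's inequality
\cite[Theorem~1.1]{Har04}. Let $\gamma_k$ be the standard Gaussian
measure on $\R^k$, let $C\subset\R^k$ be convex and symmetric, and let
$F\colon\R^k\to[0,\infty)$ be convex and $\gamma_k$-integrable. Then
\begin{equation}\label{eq:Harge}
  \int_C F\,\ud\gamma_k\le\gamma_k(C)\int F\,\ud\gamma_k.
\end{equation}

\begin{remark}\label{r:cases}
  Assumption~\ref{a:main} holds in each of the following cases.
  \begin{itemize}
  \item[a)] $\Phi$ is continuous on $Y$ and $\Phi\ge M-\eta\|\cdot\|_Y^2$
    for some $M\in\R$ and a single $\eta\in[0,1/(2\sigma^2))$. This
    follows from (G4). With $Y=X$ it contains the hypotheses of
    \cite{DLSV13,Kre23,KW23,Lam23}.
  \item[b)] $\Phi$ is semiconcave and $Z<\infty$. If $Y$ is a Hilbert
    space, every differentiable $\Phi$ whose derivative is globally
    $\Lambda$-Lipschitz is semiconcave, with
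    $Q=\frac\Lambda2\|\cdot\|_Y^2$.
  \end{itemize}
  In case b) the only growth condition is that the posterior exists.
\end{remark}


\section{MAP estimators in an arbitrary norm}
\label{s:MAP}

This section contains the main result, Theorem~\ref{t:MAP}, and the
characterisation of MAP estimators which follows from it,
Corollary~\ref{c:MAP}. Put
\begin{equation*}
  J^\delta(z)=\mu\bigl(B^\delta(z)\bigr),\qquad
  M^\delta=\sup_{z\in X}J^\delta(z).
\end{equation*}

\begin{defn}\label{d:MAP}
  A point $z\in X$ is a MAP estimator, or strong mode, of $\mu$ if
  $J^\delta(z)/M^\delta\to1$ as $\delta\to0$. It is a weak mode if it
  lies in the support of $\mu$ and
  $\limsup_{\delta\to0}J^\delta(z')/J^\delta(z)\le1$ for all
  $z'\in X$. It is a generalised mode if for every sequence
  $\delta_n\to0$ there are $z_n\to z$ with
  $J^{\delta_n}(z_n)/M^{\delta_n}\to1$.
\end{defn}

We call a non-empty set $K\subset X$ {\em admissible} if it is convex,
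symmetric, and either open or closed. A sequence $\{K_n\}$ of
admissible sets is {\em shrinking} if $\mu_0(K_n)>0$ for all $n$ and
$\sup_{u\in K_n}\|u\|_X\to0$. The main example is
$K_n=B^{\delta_n}(0)$ with $\delta_n\to0$, but the shape of $K_n$ is
free to change with~$n$.

\begin{theorem}\label{t:MAP}
  Let Assumption~\ref{a:main} hold and let $\{K_n\}$ be a shrinking
  sequence.
  \begin{itemize}
  \item[i)] For every $z\in X$,
    \begin{equation*}
      \lim_{n\to\infty}\frac{\mu(z+K_n)}{\mu_0(K_n)}=\frac1Z\,\e^{-I(z)}.
    \end{equation*}
  \item[ii)] The functional $I$ attains its minimum on $E$, and
    \begin{equation*}
      \lim_{n\to\infty}\;\sup_{z\in X}\frac{\mu(z+K_n)}{\mu_0(K_n)}
      =\frac1Z\,\e^{-\min I}.
    \end{equation*}
  \item[iii)] Let $z_n\in X$ satisfy
    $\mu(z_n+K_n)/\sup_{z\in X}\mu(z+K_n)\to1$. Then a subsequence of
    $\{z_n\}$ converges strongly in $X$ to a minimiser $\bz$ of~$I$.
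    Along this subsequence the conditioned measures
    $\mu(\,\cdot\mid z_n+K_n)$ converge weakly on $Y$ to the point
    mass at~$\bz$, and the barycentres
    \begin{equation*}
      b_n=\frac{1}{\mu_0(z_n+K_n)}\int_{z_n+K_n}u\,\mu_0(\ud u)
    \end{equation*}
    belong to $E$ and satisfy $\|b_n-\bz\|_E\to0$.
  \end{itemize}
\end{theorem}

Four lemmas precede the proof. The first is the
inequality~\eqref{eq:key}. We state it for a general Gaussian measure,
since it will also be applied to a modification of the prior.

\begin{lemma}\label{l:Anderson}
  Let $\gamma$ be a centred Gaussian measure on $Y$. Let
  $g\colon Y\to(-\infty,\infty]$ be convex and lower semicontinuous,
  with $\e^g\in L^1(\gamma)$. Then for every admissible $K$ and every
  $z\in X$,
  \begin{equation*}
    \int_{z+K}\e^g\,\ud\gamma\le\gamma(K)\int\e^g\,\ud\gamma.
  \end{equation*}
\end{lemma}

\begin{proof}
  An open $K$ is the increasing union of the closed admissible sets
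  $t\overline K$, $t\uparrow1$, so we may assume that $K$ is closed.
  By the Hahn-Banach theorem and separability,
  $K=\bigcap_{j\ge1}\{|\ell_j|\le1\}$ with $\ell_j\in X^*$, and
  $g=\sup_{i\ge1}a_i$ with $a_i$ continuous and affine on~$Y$. By
  monotone convergence in $i$ and then dominated convergence in~$j$,
  it suffices to treat finitely many $a_i$ and finitely many
  functionals $\ell_1,\dots,\ell_m$.

  The $\ell_j$ and the linear parts of the $a_i$ are jointly Gaussian
  and centred, so their joint law is a linear image of some
  $\gamma_k$. Put $v=(\ell_j(z))_{j\le m}$. It is then enough to prove
  \begin{equation}\label{eq:fd}
    \int_{\{|Ax-v|_\infty\le s\}}\e^{G(x)}\,\gamma_k(\ud x)
    \le\gamma_k\bigl(|Ax|_\infty\le s\bigr)\int\e^G\,\ud\gamma_k
  \end{equation}
  whenever $s>0$, $A\colon\R^k\to\R^m$ is linear, and $G$ is a maximum
  of finitely many affine functions.

  Suppose first that $v=Ay$ for some $y\in\R^k$. After translation
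  by~$y$, the left-hand side of~\eqref{eq:fd} is the
  $\gamma_k$-integral of
  \begin{equation*}
    F(x)=\exp\Bigl(G(x+y)-x\cdot y-\frac12|y|^2\Bigr)
  \end{equation*}
  over the symmetric convex set $\{|Ax|_\infty\le s\}$. The function
  $F$ is convex, being the exponential of a convex function, and
  $\int F\,\ud\gamma_k=\int\e^G\,\ud\gamma_k$. Hence \eqref{eq:fd}
  follows from~\eqref{eq:Harge}.

  For general $v$, apply this case on $\R^{k+m}$ to the surjective map
  $(x,x')\mapsto Ax+\eps x'$, with a threshold $s'>s$. Pointwise we
  have
  \begin{align*}
    \liminf_{\eps\to0}\mathbf 1\{|Ax+\eps x'-v|_\infty\le s'\}
      &\ge\mathbf 1\{|Ax-v|_\infty\le s\},\\
    \limsup_{\eps\to0}\mathbf 1\{|Ax+\eps x'|_\infty\le s'\}
      &\le\mathbf 1\{|Ax|_\infty\le s'\}.
  \end{align*}
  Fatou's lemma gives \eqref{eq:fd} with $s'$ in place of $s$ on the
  right-hand side, and we let $s'\downarrow s$.
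\end{proof}

The next lemma shows that the tail of an integrable log-convex
function has a log-convex majorant with small integral. This is the
reason why Assumption~\ref{a:main}(ii) needs no integrability to
spare.

\begin{lemma}\label{l:tail}
  Let $\gamma$ be a centred Gaussian measure on $Y$, and let
  $g\colon Y\to\R$ be continuous and convex with $\e^g\in L^1(\gamma)$.
  For every $\eps>0$ there are $M<\infty$ and a continuous convex
  function $G\colon Y\to\R$ such that $\e^g\le M+\e^G$ and
  $\int\e^G\,\ud\gamma<\eps$.
\end{lemma}

\begin{proof}
  By Fernique's theorem we may replace $g$ by
  $\max\{g,\alpha\|\cdot\|_Y^2\}$ for a small $\alpha>0$. Thus we
  assume $g\ge\alpha\|\cdot\|_Y^2$. Let $G_n$ be the supremum of all
  continuous affine functions $a\le g$ with $a(0)\le-n$. Then $G_n$ is
  convex and $-n\le G_n\le g$, so $G_n$ is continuous. Since
  $a(u)=\frac12\bigl(a(0)+a(2u)\bigr)$, we have
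  \begin{equation*}
    G_n(u)\le\frac12\bigl(g(2u)-n\bigr)\to-\infty .
  \end{equation*}
  By dominated convergence we can fix $n$ with
  $\int\e^{G_n}\,\ud\gamma<\eps$.

  It remains to show that $g$ is bounded on the set $\{G_n<g\}$.
  Choose $r,C>0$ with $g\le C$ on $rB_Y$. Suppose that $G_n(u)<g(u)$,
  and let $a\le g$ be a continuous affine function with $a(u)=g(u)$.
  Then $a(0)>-n$. As $a\le C$ on $rB_Y$, the linear part of $a$ has
  norm at most $\Lambda=(C+n)/r$. Therefore
  \begin{equation*}
    g(u)=a(u)\le C+\Lambda\|u\|_Y\le C+\Lambda\sqrt{g(u)/\alpha},
  \end{equation*}
  which bounds $g(u)$ independently of~$u$.
\end{proof}

For $z\in X$ and admissible $K$ with $\mu_0(K)>0$, define a measure
on $Y$ by
\begin{equation*}
  \nu_{z,K}(A)=\frac{\mu_0\bigl(A\cap(z+K)\bigr)}{\mu_0(K)}.
\end{equation*}
Thus $\int\e^{-\Phi}\,\ud\nu_{z,K}=Z\mu(z+K)/\mu_0(K)$, and
Lemma~\ref{l:Anderson} with $\gamma=\mu_0$ reads
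\begin{equation}\label{eq:dom}
  \int\e^g\,\ud\nu_{z,K}\le\int\e^g\,\ud\mu_0 .
\end{equation}

\begin{lemma}\label{l:UI}
  If Assumption~\ref{a:main}(ii) holds, then every shrinking sequence
  satisfies
  \begin{equation}\label{eq:UI}
    \lim_{M\to\infty}\;\limsup_{n\to\infty}\;\sup_{z\in X}
    \int\bigl(\e^{-\Phi}-M\bigr)_+\,\ud\nu_{z,K_n}=0 .
  \end{equation}
\end{lemma}

\begin{proof}
  Put $Z_Q=\int\e^{-Q}\,\ud\mu_0$ and $\gamma=Z_Q^{-1}\e^{-Q}\mu_0$.
  We first check that $\gamma$ is a centred Gaussian measure. The map
  $(u,v)\mapsto(u+v,u-v)/\sqrt2$ preserves both $\mu_0\otimes\mu_0$
  and $Q(u)+Q(v)$, so it preserves $\gamma\otimes\gamma$. Let
  $\xi,\xi'$ be independent, each with the law of some $\ell\in Y^*$
  under~$\gamma$. Then $\xi$ is symmetric, has finite variance, and
  has the same law as $(\xi+\xi')/\sqrt2$. By iteration and the
  central limit theorem, $\xi$ is a centred normal variable.

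  Given $\eps>0$, choose $m$ with
  $\sum_{j>m}\int\e^{g_j}\,\ud\gamma<\eps$. The function
  $g=\log\sum_{j\le m}\e^{g_j}$ is continuous and convex. Let $M$ and
  $G$ be given by Lemma~\ref{l:tail}. Since $Q\ge0$,
  \begin{equation*}
    \bigl(\e^{-\Phi}-M\bigr)_+\le\e^{-Q}\Bigl(\e^G+\sum_{j>m}\e^{g_j}\Bigr)
    \qquad\mbox{$\mu_0$-a.e.}
  \end{equation*}
  Applying Lemma~\ref{l:Anderson} for $\gamma$ to each term, we obtain
  \begin{equation*}
    \int_{z+K_n}\bigl(\e^{-\Phi}-M\bigr)_+\,\ud\mu_0
    \le2\eps\,Z_Q\,\gamma(K_n)\le2\eps\,\mu_0(K_n)
  \end{equation*}
  for all $z$ and $n$.
\end{proof}

\begin{lemma}\label{l:limit}
  Let $\{K_n\}$ be a shrinking sequence, and suppose that
  Assumption~\ref{a:main}(i) and \eqref{eq:UI} hold. Let $z_n\in X$ be
  arbitrary and put $\nu_n=\nu_{z_n,K_n}$. Then there are $\bz\in E$
  and $0\le c\le\exp(-\frac12\|\bz\|_E^2)$ such that, along a
  subsequence,
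  \begin{equation*}
    \nu_n\to c\,\delta_{\bz}
    \qquad\mbox{and}\qquad
    \e^{-\Phi}\nu_n\to c\,\e^{-\Phi(\bz)}\delta_{\bz}
  \end{equation*}
  weakly as finite measures on~$Y$. If $c>0$, then $z_n\to\bz$ in $X$
  along this subsequence.
\end{lemma}

\begin{proof}
  Taking $g=0$ in \eqref{eq:dom} gives $\nu_n(Y)\le1$. Let $S$ be a
  compact symmetric convex subset of $Y$ with $\mu_0(S)>0$, and let
  $q$ be its Minkowski functional. By (G4) and~\eqref{eq:dom},
  \begin{equation*}
    \sup_n\nu_n(Y\setminus tS)\le\e^{-t}\int\e^q\,\ud\mu_0\to0
    \qquad\mbox{as $t\to\infty$.}
  \end{equation*}
  By Prokhorov's theorem, a subsequence converges weakly on $Y$ to a
  finite measure~$\nu$. If $\nu=0$ we take $c=0$ and $\bz=0$.

  Otherwise, let $\bz\in Y$ be a point of the support of~$\nu$. For
  $r>0$ the set $B^r(\bz)\cap Y$ is open in~$Y$, so
  $\liminf_n\nu_n(B^r(\bz))>0$. Hence $z_n+K_n$ meets $B^r(\bz)$ for
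  all large~$n$. As $\{K_n\}$ is shrinking, this shows that
  $z_n\to\bz$ in~$X$. The support of $\nu$ is therefore a single
  point, and $\nu=c\,\delta_{\bz}$ with $c>0$. For $\ell\in X^*$ we
  have $\sup_{z_n+K_n}|\ell-\ell(\bz)|\to0$, so \eqref{eq:dom} gives
  \begin{equation*}
    c\,\e^{\ell(\bz)}=\lim_n\int\e^\ell\,\ud\nu_n
    \le\exp\Bigl(\frac12\int\ell^2\,\ud\mu_0\Bigr).
  \end{equation*}
  By (G1) it follows that $\bz\in E$ and
  $c\le\exp(-\frac12\|\bz\|_E^2)$.

  Finally, let $\varphi$ be bounded and continuous on~$Y$. The
  function $\varphi\min\{\e^{-\Phi},M\}$ is bounded and Borel, and by
  Assumption~\ref{a:main}(i) it is continuous at $\nu$-almost every
  point. Its integrals against $\nu_n$ thus converge to its integral
  against~$\nu$. Letting $M\to\infty$ and using \eqref{eq:UI} gives
  the convergence of $\e^{-\Phi}\nu_n$.
\end{proof}

\begin{proof}({\em of Theorem~\ref{t:MAP}})
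  By Lemma~\ref{l:UI} we have \eqref{eq:UI}, so Lemma~\ref{l:limit}
  can be applied to every subsequence of~$\{K_n\}$.

  i) Apply Lemma~\ref{l:limit} to an arbitrary subsequence, with
  $z_n=z$. If $z\notin E$ then $c=0$, since $c>0$ would force
  $z=\bz\in E$. If $z\in E$ then $c\ge\exp(-\frac12\|z\|_E^2)$
  by~(G3), so $\bz=z$ and $c=\exp(-\frac12\|z\|_E^2)$. In both cases
  $\int\e^{-\Phi}\,\ud\nu_{z,K_n}\to\e^{-I(z)}$ along a further
  subsequence. This proves~i).

  ii) Put $s_n=\sup_z\int\e^{-\Phi}\,\ud\nu_{z,K_n}$, which is positive
  and finite. By~i),
  \begin{equation}\label{eq:lower}
    \liminf_{n\to\infty}s_n\ge\sup_{h\in E}\e^{-I(h)}>0 .
  \end{equation}
  Let $\{z_n\}$ be any sequence as in~iii); such sequences exist by
  the definition of the supremum. By Lemma~\ref{l:limit}, every
  subsequence has a further subsequence along which
  \begin{equation*}
    \lim_n s_n=\lim_n\int\e^{-\Phi}\,\ud\nu_n
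    =c\,\e^{-\Phi(\bz)}\le\e^{-I(\bz)}\le\sup_{h\in E}\e^{-I(h)} .
  \end{equation*}
  By \eqref{eq:lower} both inequalities are equalities. Hence $\bz$
  minimises~$I$,
  \begin{equation}\label{eq:c}
    c=\exp\Bigl(-\frac12\|\bz\|_E^2\Bigr),
  \end{equation}
  and the whole sequence $s_n$ converges to $\e^{-\min I}$.

  iii) Along the subsequence just found we have $c>0$.
  Lemma~\ref{l:limit} therefore gives $z_n\to\bz$ in $X$ and, after
  normalisation, the convergence of the conditioned measures. Since
  $\|b_n-z_n\|_X\le\sup_{u\in K_n}\|u\|_X$, also $b_n\to\bz$ in~$X$.
  For $\ell\in X^*$, Jensen's inequality and \eqref{eq:dom} give
  \begin{equation*}
    \nu_n(Y)\,\e^{\ell(b_n)}\le\int\e^\ell\,\ud\nu_n
    \le\exp\Bigl(\frac12\int\ell^2\,\ud\mu_0\Bigr).
  \end{equation*}
  By (G1) and \eqref{eq:c} we deduce that $b_n\in E$ and
  \begin{equation*}
    \|b_n\|_E^2\le-2\log\nu_n(Y)\to\|\bz\|_E^2 .
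  \end{equation*}
  A bounded sequence in $E$ which converges to $\bz$ in $X$ converges
  to $\bz$ weakly in~$E$. Together with
  $\limsup_n\|b_n\|_E\le\|\bz\|_E$, this gives strong convergence
  in~$E$.
\end{proof}

\begin{remark}\label{r:UI}
  Assumption~\ref{a:main}(ii) was used only to obtain $Z<\infty$
  and~\eqref{eq:UI}.
\end{remark}

\begin{corollary}\label{c:MAP}
  Let Assumption~\ref{a:main} hold. Then $\mu$ has a MAP estimator.
  The MAP estimators, the weak modes and the generalised modes all
  coincide with the minimisers of~$I$. In particular they are the same
  for every separable Banach space $X$ in which $Y$ is continuously
  embedded.
\end{corollary}

\begin{proof}
  Parts i) and ii) of Theorem~\ref{t:MAP}, applied to balls, give
  \begin{equation*}
    \lim_{\delta\to0}\frac{J^\delta(z)}{M^\delta}=\exp\bigl(\min I-I(z)\bigr)
    \qquad\mbox{for all $z\in X$.}
  \end{equation*}
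  Hence the MAP estimators are the minimisers of~$I$, and these exist.
  A MAP estimator is both a weak and a generalised mode. A weak mode
  is a MAP estimator, as one sees by taking $z'$ to be a MAP estimator
  in Definition~\ref{d:MAP}. A generalised mode minimises $I$ by
  part~iii).
\end{proof}

Assumption~\ref{a:main} is inherited by every separable Banach space
of full measure which is continuously embedded in~$Y$. The corollary
therefore covers stronger and incomparable norms as well as weaker
ones. Indeed, let $X_1$ and $X_2$ be separable Banach spaces of full
measure, both continuously embedded in~$X$, and suppose that $\Phi$
satisfies the assumption on~$X_1$. Taking $Y=X_1\cap X_2$, we find
that the MAP estimators for the balls of $X_2$ are again the
minimisers of~$I$.


\section{Sharpness of the Assumptions}
\label{s:sharp}

In subsection~\ref{ss:iff} we show that \eqref{eq:UI} is the exact
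condition for the stable existence of MAP estimators.
Subsection~\ref{ss:coercive} determines when coercivity of $I$ is
enough, and subsection~\ref{ss:chaos} concerns the continuity
hypothesis.

We will use the following observation. If $\Phi$ is continuous on $X$
and $Z<\infty$, then
\begin{equation}\label{eq:pointwise}
  \lim_{\delta\to0}\frac{ZJ^\delta(z)}{\mu_0(B^\delta(0))}=\e^{-I(z)}
  \qquad\mbox{for all $z\in X$,}
\end{equation}
without any growth condition. This follows from continuity and
Theorem~\ref{t:MAP}~i) for the zero potential; see also
\cite[Proposition~2.6]{Lam23}.

\subsection{A Necessary and Sufficient Condition}
\label{ss:iff}

For $t\in\R$ define
\begin{equation*}
  \omega(t)=\limsup_{\delta\to0}\;\sup_{z\in X}\;
  \frac{1}{\mu_0(B^\delta(0))}\int_{B^\delta(z)\cap\{\Phi<t\}}\e^{-\Phi}\,\ud\mu_0
  \in[0,\infty].
\end{equation*}
This function is non-decreasing, and we put
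$\omega_*=\lim_{t\to-\infty}\omega(t)$.

\begin{theorem}\label{t:iff}
  Let $\Phi\colon X\to\R$ be continuous with $Z<\infty$. The measure
  with potential $\Phi+\Psi$ has a MAP estimator for every bounded
  continuous $\Psi\colon X\to\R$ if and only if $\omega_*=0$.
\end{theorem}

\begin{proof}
  Suppose that $\omega_*=0$ and $|\Psi|\le C$. Since
  \begin{equation*}
    \bigl(\e^{-\Phi-\Psi}-M\bigr)_+\le\e^C\e^{-\Phi}\,\mathbf 1\{\Phi<C-\log M\},
  \end{equation*}
  the potential $\Phi+\Psi$ satisfies \eqref{eq:UI} for every
  shrinking sequence of balls. By Remark~\ref{r:UI}, the proof of
  Corollary~\ref{c:MAP} yields a MAP estimator.

  If $\omega_*=\infty$, then $M^\delta/\mu_0(B^\delta(0))$ is
  unbounded as $\delta\to0$. By \eqref{eq:pointwise} there is then no
  MAP estimator for $\Psi=0$.

  Suppose finally that $0<\omega_*<\infty$. Let $b(t)$ be the
  supremum of $\omega_*$ and the numbers $\e^{-I(z)}$ with
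  $\Phi(z)\le t$. If $\Phi(z)<t$, then small balls around $z$ lie in
  $\{\Phi<t\}$, so $\e^{-I(z)}\le\omega(t)$ by~\eqref{eq:pointwise}.
  If $\Phi(z)\ge t$, then $\e^{-I(z)}\le\e^{-t}$. Choosing $t$ with
  $\omega(t)<\infty$ shows that $b$ is bounded. Moreover $b$ is
  non-decreasing and $\omega_*\le b(t)\le\omega(t+1)$. Consequently
  \begin{equation*}
    \chi(t)=\min\{1,\e^t\}+\int_t^{t+1}\log\frac{b(s)}{\omega_*}\,\ud s
  \end{equation*}
  is bounded, continuous and non-decreasing, tends to $0$ as
  $t\to-\infty$, and satisfies $\e^{-\chi(t)}b(t)<\omega_*$. Take
  $\Psi=\chi\circ\Phi$ and put
  \begin{equation*}
    T^\delta(z)=\frac{1}{\mu_0(B^\delta(0))}\int_{B^\delta(z)}\e^{-\Phi-\Psi}\,\ud\mu_0 .
  \end{equation*}
  For each fixed $z$, equation \eqref{eq:pointwise} gives
  $\lim_{\delta\to0}T^\delta(z)=\e^{-I(z)-\chi(\Phi(z))}<\omega_*$. On
  the other hand,
  $\limsup_{\delta\to0}\sup_zT^\delta(z)\ge\e^{-\chi(t)}\omega_*$ for
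  every~$t$, so this upper limit is at least~$\omega_*$. Hence no $z$
  is a MAP estimator for the potential $\Phi+\Psi$.
\end{proof}

\subsection{Coercive Onsager-Machlup Functionals}
\label{ss:coercive}

We call $I$ {\em coercive} if $I(h)\ge c\|h\|_E^2-C$ on $E$ for some
constants $c,C>0$. For $r>0$ let
\begin{equation*}
  d(r)=\min\bigl\{\eps\ge0:\ \mu_0(rU+\eps B_Y)\ge\tfrac12\bigr\}.
\end{equation*}
Since $U$ is compact, $rU+\eps B_Y$ is the closed set
$\{\dist_Y(\cdot,rU)\le\eps\}$, so $d(r)$ is a median of the distance
to~$rU$. The function $d$ is non-increasing. By (G2) it tends to~$0$,
and it is strictly positive if $\dim E=\infty$.

Let $L\colon(0,\infty)\to(0,\infty)$ be non-decreasing. We say that
$\Phi\colon Y\to\R$ has {\em Lipschitz growth~$L$} if there is a
constant $C$ such that, for all $r\ge1$, the Lipschitz constant of
$\Phi$ on $rB_Y$ is at most $CL(Cr)$. We call $L$ {\em subcritical} if
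\begin{equation*}
  \lim_{r\to\infty}\frac{L(Cr)\,d(r)}{r^2}=0\qquad\mbox{for every $C>0$.}
\end{equation*}

\begin{theorem}\label{t:coercive}
  Let $L\colon(0,\infty)\to(0,\infty)$ be non-decreasing.
  \begin{itemize}
  \item[i)] Suppose that $L$ is subcritical. If $\Phi$ has Lipschitz
    growth $L$ and $I$ is coercive, then $Z<\infty$ and the
    conclusions of Theorem~\ref{t:MAP} and Corollary~\ref{c:MAP} hold.
  \item[ii)] Suppose that $Y=X$ and that $L$ is not subcritical. Then
    there is a potential $\Phi$ with Lipschitz growth $L$ such that
    $Z<\infty$, $I(0)=0$ and $I\ge\frac14\|\cdot\|_E^2$, but $\mu$ has
    no MAP estimator.
  \end{itemize}
\end{theorem}

For part i) we construct log-convex majorants by means of the
following lemma.

\begin{lemma}\label{l:sieve}
  Let $E$ be dense in $Y$ and let $0<c<\frac12$. Suppose that, for all
  large~$n$, there are $\eps_n>d(cn/4)$ such that the sets
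  $S_n=nU+\eps_nB_Y$ satisfy
  \begin{equation*}
    \sup_{S_n}(-\Phi)\le\bigl(\tfrac12-c+o(1)\bigr)n^2 .
  \end{equation*}
  Then Assumption~\ref{a:main}(ii) holds with $Q=0$.
\end{lemma}

\begin{proof}
  The function
  \begin{equation*}
    \rho_n(u)=\inf\bigl\{\|h\|_E:\ h\in E,\ \|u-h\|_Y\le\eps_n\bigr\}
  \end{equation*}
  is convex. It is locally bounded because $E$ is dense, and hence it
  is continuous. Outside $S_n$ we have $\rho_n\ge n$. By the choice of
  $\eps_n$ and~(G5),
  \begin{equation*}
    \mu_0\bigl((cn/4+t)U+\eps_nB_Y\bigr)\ge\sN(t)\qquad\mbox{for $t\ge0$.}
  \end{equation*}
  Therefore $\mu_0(S_n)\to1$, and $\rho_n$ is stochastically dominated
  by $cn/4+\max\{\xi,0\}$, where $\xi$ is standard normal. In
  particular
  \begin{equation}\label{eq:rho}
    \int\e^{n\rho_n}\,\ud\mu_0\le2\exp\Bigl(\bigl(\tfrac c4+\tfrac12\bigr)n^2\Bigr).
  \end{equation}
  Choose $n_0$ so large that the above applies for $n\ge n_0$ and that
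  $-\Phi\le\frac12(1-c)n^2$ on $S_{n+1}$ for all $n\ge n_0-1$. Almost
  every $u$ lies in $S_{n_0}$ or in $S_{n+1}\setminus S_n$ for some
  $n\ge n_0$. Hence
  \begin{equation*}
    \e^{-\Phi}\le\e^{n_0^2}+\sum_{n\ge n_0}
    \exp\Bigl(\tfrac12(1-c)n^2+n(\rho_n-n)\Bigr)
    \qquad\mbox{$\mu_0$-a.e.}
  \end{equation*}
  All the exponents are continuous and convex. By \eqref{eq:rho}, the
  $n$th term of the sum has integral at most $2\e^{-cn^2/4}$.
\end{proof}

\begin{proof}({\em of Theorem~\ref{t:coercive}})
  i) We may replace $Y$ by the closure of $E$ in $Y$, which has full
  measure; this does not change~$d$. Since $CL(C\,\cdot)$ is again
  subcritical, we may assume that $\Phi$ is $L(r)$-Lipschitz on $rB_Y$
  for $r\ge1$. We may also take $c<\frac12$ in the coercivity bound.
  Put
  \begin{equation*}
    \eps_n=d(cn/4)+\frac{1}{1+L(2\sigma n)} .
  \end{equation*}
  This sequence is bounded, so $S_n\subset2\sigma nB_Y$ for large~$n$.
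  By subcriticality, $\eps_nL(2\sigma n)=o(n^2)$. For large $n$,
  $h\in nU$ and $w\in\eps_nB_Y$ we thus have
  \begin{equation*}
    -\Phi(h+w)\le-\Phi(h)+\eps_nL(2\sigma n)
    \le\bigl(\tfrac12-c\bigr)n^2+C+o(n^2).
  \end{equation*}
  Lemma~\ref{l:sieve} now shows that Assumption~\ref{a:main} holds.

  ii) We place a sequence of wells in $\Phi$. Each covers at least
  half of a small ball, as measured by a shifted copy of the prior,
  but contains only elements of $E$ of large norm.

  {\em Construction.} There are $c_0,C_0>0$ such that
  \begin{equation}\label{eq:super}
    L(C_0R)\,d(6R)\ge c_0R^2
  \end{equation}
  for arbitrarily large~$R$. Choose $\ell\in X^*$ with
  $\int\ell^2\,\ud\mu_0=1$, and let $v$ be the unit vector of $E$ with
  $\ell=\langle v,\cdot\rangle_E$ on~$E$. Since $\mu_0(\{0\})=0$, we
  can choose $\delta_n\in(0,1)$ with $\delta_n\to0$ and
  $\mu_0(B^{2\delta_n}(0))\le n^{-3}$. Put $R_0=0$, and choose
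  $R_1,R_2,\dots$ successively so that each satisfies
  \eqref{eq:super} and is large enough that
  \begin{gather*}
    \eps_n:=\tfrac12d(6R_n)\le\delta_n,\qquad
    \sN(-3R_n)\le\tfrac12\mu_0\bigl(B^{\delta_n}(0)\bigr),\\
    2R_n\|\ell\|_{X^*}+\log n\le\tfrac12R_n^2,\qquad
    (R_n-R_{n-1})\|v\|_X\ge5 .
  \end{gather*}
  Note that $\eps_n>0$ by \eqref{eq:super}. With $h_n=R_nv$, define
  \begin{align*}
    \chi_n(u)&=\min\Bigl\{1,\ \Bigl(2-\frac{\|u-h_n\|_X}{\delta_n}\Bigr)_+,\
      \frac{\dist_X(u-h_n,3R_nU)}{\eps_n}\Bigr\},\\
    \psi_n(u)&=R_n\ell(u)-\tfrac12R_n^2+\log n,
  \end{align*}
  and let $\Phi=-\sum_{n\ge1}\chi_n\psi_n$. The function $\chi_n$
  vanishes outside $B^{2\delta_n}(h_n)$. These balls are disjoint and
  do not contain~$0$. On the $n$th ball,
  \begin{equation}\label{eq:psi}
    \psi_n(u)=\tfrac12R_n^2+R_n\ell(u-h_n)+\log n\in[0,R_n^2].
  \end{equation}
  By the Cameron-Martin formula,
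  \begin{equation}\label{eq:shift}
    \int_{h_n+A}\e^{\psi_n}\,\ud\mu_0=n\,\mu_0(A)
    \qquad\mbox{for all Borel sets $A$.}
  \end{equation}

  {\em Lipschitz growth.} The function $\chi_n$ is
  $\eps_n^{-1}$-Lipschitz. By \eqref{eq:psi}, truncating $\psi_n$ to
  $[0,R_n^2]$ does not change $\chi_n\psi_n$. This product therefore
  has Lipschitz constant at most
  \begin{equation*}
    \frac{R_n^2}{\eps_n}+R_n\|\ell\|_{X^*}\le\frac{2R_n^2}{\eps_n}
    \le\frac4{c_0}L(C_0R_n).
  \end{equation*}
  If it is non-zero somewhere on the ball of radius $r\ge1$ about the
  origin, then $R_n\|v\|_X\le r+2\le3r$. At most two terms contribute
  to a difference $\Phi(u)-\Phi(u')$, so $\Phi$ has Lipschitz
  growth~$L$.

  {\em Coercivity.} If $h\in E$ and $\chi_n(h)>0$, then
  $\|h-h_n\|_E>3R_n$ and so $\|h\|_E>2R_n$. In this case
  $\Phi(h)\ge-R_n^2\ge-\frac14\|h\|_E^2$. Hence
  $I\ge\frac14\|\cdot\|_E^2$, and $I(0)=0$.

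  {\em Normalisation.} By \eqref{eq:psi} and \eqref{eq:shift},
  $Z\le1+\sum_nn\,\mu_0(B^{2\delta_n}(0))<\infty$.

  {\em Absence of MAP estimators.} Since $\eps_n<d(6R_n)$, we have
  $\mu_0(6R_nU+\eps_nB_Y)<\frac12$. By (G5), the set
  $D_n=3R_nU+\eps_nB_Y$ must then satisfy
  \begin{equation*}
    \mu_0(D_n)\le\sN(-3R_n)\le\tfrac12\mu_0\bigl(B^{\delta_n}(0)\bigr).
  \end{equation*}
  On $h_n+(B^{\delta_n}(0)\setminus D_n)$ we have $\chi_n=1$, so
  \eqref{eq:shift} gives
  \begin{equation*}
    ZM^{\delta_n}\ge ZJ^{\delta_n}(h_n)\ge\frac n2\,\mu_0\bigl(B^{\delta_n}(0)\bigr).
  \end{equation*}
  Comparison with \eqref{eq:pointwise} shows that
  $J^{\delta_n}(z)/M^{\delta_n}\to0$ for every $z\in X$.
\end{proof}

\begin{corollary}\label{c:threshold}
  \begin{itemize}
  \item[i)] The function $L(r)=r^2$ is subcritical for every prior.
  \item[ii)] For every prior with $\dim E=\infty$ there is a potential,
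    Lipschitz on bounded subsets of $X$, with $Z<\infty$ and $I$
    coercive, for which $\mu$ has a weak mode but no MAP estimator.
  \item[iii)] For Wiener measure on $Y=C[0,1]$, the function $L$ is
    subcritical if and only if $L(r)=o(r^3)$.
  \end{itemize}
\end{corollary}

\begin{proof}
  Part i) holds because $d(r)\to0$. For ii), apply
  Theorem~\ref{t:coercive}~ii) with $L(r)=r^2/d(r)$. The origin is a
  weak mode by~\eqref{eq:pointwise}.

  For iii) it suffices to show that $rd(r)$ lies between two positive
  constants for large~$r$. The classical small ball estimate for
  Brownian motion gives a constant $C$ such that
  $\mu_0(\eps B_Y)\ge\exp(-C^2/(2\eps^2))\ge\sN(-C/\eps)$ for
  $\eps\le1$. By (G5), $d(C/\eps)\le\eps$. Conversely, let
  $\xi_k=\sqrt n\,\bigl(u(k/n)-u((k-1)/n)\bigr)$ for $1\le k\le n$.
  These are independent standard normal variables. If $h\in E$ and
  $\|u-h\|_\infty\le n^{-1/2}$, then
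  \begin{equation*}
    \|h\|_E^2\ge n\sum_{k=1}^n\bigl|h(\tfrac kn)-h(\tfrac{k-1}n)\bigr|^2
    \ge\sum_{k=1}^n\bigl(|\xi_k|-2\bigr)_+^2 .
  \end{equation*}
  By the law of large numbers there is $c>0$ such that the last sum
  exceeds $c^2n$ with probability tending to one. Hence
  $d(c\sqrt n)\ge n^{-1/2}$ for large~$n$, and the claim follows since
  $d$ is monotone.
\end{proof}

\begin{remark}
  The constant $1/(2\sigma^2)$ in Remark~\ref{r:cases}~a) cannot be
  increased when $\dim E=\infty$, even if one assumes that $Z<\infty$
  and that $I$ is coercive. By \eqref{eq:psi}, the potential
  constructed above satisfies $\Phi\ge M(\eta)-\eta\|\cdot\|_X^2$ for
  every $\eta>1/(2\|v\|_X^2)$. The possible vectors $v$ are dense in
  the unit sphere of~$E$, so $\|v\|_X$ can be taken arbitrarily close
  to~$\sigma$.
\end{remark}

\subsection{The Continuity Hypothesis}
\label{ss:chaos}

Since the choice of $Y$ is free, one might hope to replace
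Assumption~\ref{a:main}(i) by smoothness in the directions of~$E$. The
following example shows that this is impossible. Let $X$ be the space
of sequences $(u_k)_{k\ge0}$ with $u_k/(k+1)\to0$, normed by
$\sup_k|u_k|/(k+1)$. Let $\mu_0$ be the law of independent standard
normal coordinates, so that $E=\ell^2$. Given $a_k\ge0$ with
$\sum_ka_k^2<\infty$, put
\begin{equation*}
  A(u)=\sum_{k\ge1}a_k(u_k^2-1),\qquad \Phi(u)=\tanh(u_0)\sin A(u).
\end{equation*}
The series converges almost surely, and we set $A=0$ where it does
not. The potential is a bounded smooth function, with bounded
derivatives, of two Wiener polynomials. It therefore has Malliavin
derivatives of all orders in every $L^p(\mu_0)$, $p<\infty$.

\begin{theorem}\label{t:chaos}
  For this potential the following are equivalent:
  \begin{itemize}
  \item[a)] $\sum_ka_k<\infty$;
  \item[b)] Assumption~\ref{a:main}(i) holds for some choice of $Y$;
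  \item[c)] $\mu$ has a MAP estimator.
  \end{itemize}
\end{theorem}

\begin{proof}
  If a) holds, let $Y=\{u\in X:\sum_ka_ku_k^2<\infty\}$ with the norm
  $\|u\|_X+(\sum_ka_ku_k^2)^{1/2}$. This is a separable Banach space
  of full measure on which $\Phi$ is continuous, so b) holds. As
  $\Phi$ is bounded, b) implies c) by Corollary~\ref{c:MAP}.

  Suppose now that $\sum_ka_k=\infty$. Let $W$ have the law
  $\mu_0(\,\cdot\mid B^\delta(0))$. Its coordinates are independent,
  and $W_k$ is a standard normal variable conditioned on
  $|W_k|<(k+1)\delta$. The series
  \begin{equation*}
    m(\delta)=\sum_{k\ge1}a_k\bigl(\bbE W_k^2-1\bigr)
  \end{equation*}
  converges locally uniformly for $\delta>0$, because $1-\bbE W_k^2$
  has Gaussian decay in $(k+1)\delta$. Thus $m$ is continuous. Its
  terms are non-positive and tend to $-a_k$, so $m(\delta)\to-\infty$
  as $\delta\to0$.

  Fix $z\in E$ and put $\alpha(z)=\sum_{k\ge1}a_kz_k^2$. We have
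  $\bbE W_k^2\le1$ and $\bbE W_k^4\le3$, and both moments tend to zero
  with~$\delta$. By independence and dominated convergence, the three
  variables
  \begin{equation*}
    A(W)-m(\delta),\qquad\sum_{k\ge1}a_kz_kW_k,\qquad
    V=\sum_{k\ge0}z_kW_k
  \end{equation*}
  tend to zero in mean square. Hence
  $A(z+W)-m(\delta)-\alpha(z)\to0$ in probability. Moreover
  $\bbE\,\e^{-2V}\le\prod_k\bbE\cosh(2z_kW_k)\le\exp(2\|z\|_E^2)$, so
  $\e^{-V}$ is uniformly integrable. The Cameron-Martin formula now
  gives
  \begin{align}
    \frac{ZJ^\delta(z)}{\mu_0(B^\delta(0))}
    &=\e^{-\frac12\|z\|_E^2}\;\bbE\,\e^{-\Phi(z+W)-V}\notag\\
    &=\exp\Bigl(-\tfrac12\|z\|_E^2
      -\tanh(z_0)\sin\bigl(m(\delta)+\alpha(z)\bigr)\Bigr)+o(1).\label{eq:osc}
  \end{align}
  Choose $s\in\{-1,1\}$ with $sz_0\ge0$, and choose $\delta_n\to0$
  with $\sin(m(\delta_n)+\alpha(z))=s$. Let $z'$ be obtained from $z$
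  by replacing $z_0$ with~$-s$. Then $\alpha(z')=\alpha(z)$, and
  \eqref{eq:osc} gives
  \begin{equation*}
    \lim_{n\to\infty}\frac{J^{\delta_n}(z')}{J^{\delta_n}(z)}
    \ge\exp\bigl(\tanh1-\tfrac12\bigr)>1 .
  \end{equation*}
  So no point of $E$ is a MAP estimator. If $z\notin E$, then
  $J^\delta(z)/J^\delta(0)\to0$, by the boundedness of $\Phi$ and
  Theorem~\ref{t:MAP}~i) for the zero potential. Thus c) fails.
\end{proof}


\section{Applications}
\label{s:app}

We give two examples. The first violates the continuity hypothesis of
\cite{DLSV13,Lam23}, and the second violates the lower
bound~\eqref{eq:subquad}.

\subsection{An Elliptic Inverse Problem}

Let $D\subset\R^k$ be a bounded Lipschitz domain. For
$u\in Y=C(\overline D)$, let $p_u\in H^1(D)$ solve
$-\nabla\cdot(\e^u\nabla p_u)=f$, with given $f\in H^{-1}(D)$ and
given Dirichlet data in $H^{1/2}(\partial D)$. We observe finitely
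many bounded linear functionals $l_j(p_u)$ with independent standard
normal errors, so that
\begin{equation*}
  \Phi(u)=\frac12\sum_j\bigl|y_j-l_j(p_u)\bigr|^2 .
\end{equation*}
The standard energy estimate shows that $u\mapsto p_u$ is continuous
from $Y$ to $H^1(D)$. Since $\Phi\ge0$, Assumption~\ref{a:main} holds
for every centred Gaussian prior on~$Y$. By Corollary~\ref{c:MAP}, the
minimisers of the Tikhonov functional~\eqref{eq:I} are exactly the MAP
estimators with respect to the balls of $L^q(D)$, for any
$1\le q<\infty$, and also with respect to the balls of $H^{-s}(D)$,
for any $s>0$.

To see that continuity can fail in these norms, take $D=(0,1)$, $f=0$,
boundary values $0$ and~$1$, and a single observation $y\ne\frac12$ of
\begin{equation*}
  p_u(\tfrac12)=\int_0^{1/2}\e^{-u}\,\ud x\Big/\int_0^1\e^{-u}\,\ud x .
\end{equation*}
Subtract from $u$ a triangular spike of height $H$ and width
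$\e^{-H/2}$. As $H\to\infty$ this perturbation tends to zero in
every~$L^q$, $q<\infty$. However, $p_u(\frac12)$ tends to $1$ or
to~$0$, according to whether the spike lies to the left or to the
right of~$\frac12$. Thus $\Phi$ is nowhere continuous in the $L^q$
norm. If the prior has full support in~$Y$, no modification of $\Phi$
on a null set repairs this.

\subsection{A Focusing Potential}

Let $\mu_0$ be Wiener measure on $Y=\{u\in C[0,1]:u(0)=0\}$ and let
\begin{equation*}
  \Phi(u)=-\int_0^1|u|^p\,\ud x+\Bigl(\int_0^1u^2\,\ud x\Bigr)^{s},
  \qquad 4<p<6,\quad s>\frac{p+2}{6-p}.
\end{equation*}
This is a variant, with a penalty in place of a cut-off, of the
focusing potentials of Lebowitz, Rose and Speer~\cite{LRS88}. On a
spike of height $H$ and width $H^{-2}$, the value of $\Phi$ is of
order $-H^{p-2}$. Hence $\Phi$ has no quadratic lower bound in the
supremum norm.

We apply Lemma~\ref{l:sieve} with $\eps_n=1$. Let $u=h+w$ with
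$\|h'\|_{L^2}\le n$ and $\|w\|_\infty\le1$, and put $t=\|h\|_{L^2}$.
Since $h(0)=0$ we have $\|h\|_\infty^2\le2tn$. Using
$\int|h|^p\le\|h\|_\infty^{p-2}t^2$ and then Young's inequality, we
obtain
\begin{equation*}
  -\Phi(u)\le C\bigl(1+n^{(p-2)/2}\,t^{(p+2)/2}\bigr)-(t-1)_+^{2s}
  \le C'(1+n^\kappa),\qquad\kappa=\frac{2s(p-2)}{4s-p-2}.
\end{equation*}
The condition on $s$ gives $\kappa<2$, so the lemma applies and
Assumption~\ref{a:main} holds. The measure $\mu$ therefore has MAP
estimators in the supremum norm, and in every other norm covered by
Corollary~\ref{c:MAP}. In each case they are the minimisers of
$\Phi(h)+\frac12\int_0^1|h'|^2\,\ud x$ over $h\in H^1(0,1)$ with
$h(0)=0$.


\end{document}
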